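# How Many Designs Replace the Oracle? Thresholds for Experiments Combined with Biased Evidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Epanomeritakis and Viviano (2025) judge an experimental design by its audience regret. This is the largest factor by which a reader's worst-case risk exceeds the risk under an oracle who knows the bias bound on outside evidence. In their Gaussian linear model, we ask how small this regret can be made when the researcher runs several designs from a finite menu and the oracle runs one. The answer depends on the dimension $k$ of the bias. With $k$ designs, regret can be arbitrarily large, even under sequential choice. With $k+1$ designs and a scalar target, it can be kept at most 9, for every $k$, bias set and covariance matrix. When the bias set is an ellipsoid, $2k+1$ designs match the oracle for every covariance matrix and any number of targets, while $2k$ can fall short. If the researcher instead divides the oracle's budget freely among independent arms, the worst-case optimal regret for a scalar target is exactly $k+1$.

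## 1 Introduction

An experiment often measures only part of a policy effect, and the rest is imputed from observational studies. The best experiment then depends on how much those studies are trusted. A reader who trusts them wants a precise experiment, even if much is left to impute. A skeptical reader accepts more noise in return for less imputation.

Epanomeritakis and Viviano (2025, henceforth EV) formalize this disagreement through *audience regret*. They characterize it as a distance between two bias-variance frontiers and give a program that minimizes it. They do not say how large the minimum can be, or how much further experimentation would reduce it.

Our main contribution is to answer these questions with two exact thresholds. Let $k$ be the number of directions in which the observational evidence may be biased. The researcher runs a portfolio of feasible designs without knowing the bias bound. The oracle knows the bound and runs one design.

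To see why $k$ matters, consider a transfer program with $k$ indirect channels, each with a suspect outside estimate. Suppose the feasible trials form a ladder of $k+1$ rungs. Each trial is much noisier than the one below it and depends much less on imputation. Each rung can then be the only useful trial for some reader, so no $k$ trials serve everyone. One might expect a longer ladder to require more trials. It does not. Among $k+2$ estimators the biases are affinely dependent, and this lets the lower rungs imitate a higher one.

Section 3 establishes the first threshold for a scalar target. No procedure that runs $k$ designs has a finite regret guarantee, whereas $k+1$ designs guarantee regret at most 9. The constant does not depend on $k$, the menu, the shape of the bias set, or the correlation between designs.

Section 4 establishes the second. For ellipsoidal bias sets, $2k+1$ designs are at least as good as the oracle at every bias bound, and this number cannot be lowered. The count does not grow with the number of targets. Section 5 returns to EV's original budget and finds the exact worst case when that budget is divisible.

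**Related literature.** Armstrong, Kline and Sun (2024) and Cai and Low (2005) study the cost of adapting an *estimator* to an unknown parameter space. We follow EV in letting readers adapt the estimator, so that only the design is fixed in advance. Trading extra resources against the designer's information is in the spirit of Bulow and Klemperer (1996).

The closest tools are determinant arguments that represent every vector in a set by a few of its members (Awerbuch and Kleinberg, 2008; Hazan and Karnin, 2016; Madan et al., 2019; Bhaskara, Mahabadi and Vakilian, 2023). With $k+1$ designs they give regret $(k+1)^2$ in general, and $k+1$ when samples are independent and all observational estimates are suspect. Theorem 1 removes the dependence on $k$.

In the independent case, those arguments also give the upper bound $2k+1$. We record this as Proposition 1 and claim no novelty for its method. It relies on information adding across designs, which fails under correlation (see Pázman, Hainy and Müller, 2021). Theorem 2 needs no additivity.

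The selection rule in Theorem 1 is the usual greedy rule for approximate Pareto sets, whose size can grow with the range of the frontier (Papadimitriou and Yannakakis, 2000; Diakonikolas and Yannakakis, 2009). Our addition is that it stops after $k+1$ steps once estimators may be combined. The fixed-point argument in Theorem 2 draws on Scarf (1967) and Halpern and Bergman (1968). The upper bound in Section 5 uses the determinant criterion of Kiefer (1961).

## 2 Setup

The parameter is $\theta\in\mathbb R^p$. Except in Theorem 2, the target is the scalar $\tau=\omega^\top\theta$, with $\omega\ne0$.

### 2.1 Evidence and portfolios

**Assumption 1 (Evidence and menu).** The observational estimates $S^{\rm obs}\in\mathbb R^{p_o}$ and the potential experimental estimates $X_1,\dots,X_{p_e}$ are jointly Gaussian. Their covariance matrix is known and positive definite, and
$$
\mathbb E S^{\rm obs}=\Lambda_o\theta+b,\qquad \mathbb E X_j=\lambda_j^\top\theta .
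$$
The menu $\mathcal D$ is a nonempty family of subsets of $\{1,\dots,p_e\}$, called designs. For each $\mathcal E\in\mathcal D$, the rows of $\Lambda_o$ and the vectors $\lambda_j$, $j\in\mathcal E$, span $\mathbb R^p$.

This is EV's model with a finite menu, as arises with integer sample sizes. One arm at two sample sizes counts as two estimates. Designs may share arms or control groups. We say that the menu has *separate samples* if the designs are disjoint and their data and $S^{\rm obs}$ are mutually independent.

A *portfolio* is a nonempty set $P\subseteq\mathcal D$. Its report contains $S^{\rm obs}$ and every estimate in its designs. The observational study is not repeated.

### 2.2 Audience regret

Let $\mathcal C\subset\mathbb R^{p_o}$ be compact and convex, with $0\in\mathcal C$, and let
$$
k=\dim\operatorname{span}\mathcal C\ge1 .
$$
In EV's cash-transfer application, $k=3$ and $p_o=5$. For $B\ge0$, let $\Pi_B$ contain the priors on $(\theta,b)$ that satisfy
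$$
\mathbb E[(q^\top b)^2\mid\theta]\le B^2\sup_{u\in\mathcal C}(q^\top u)^2\qquad\text{for all }q .
$$
Let $L_B(P)$ be the supremum over $\Pi_B$ of the Bayes risk under squared error, given the report of $P$.

**Definition 1 (Portfolio regret).** The oracle risk and the regret of $P$ are
$$
L_B^\star=\min_{\mathcal E\in\mathcal D}L_B(\{\mathcal E\}),\qquad
\mathcal R(P)=\sup_{B\ge0}\frac{L_B(P)}{L_B^\star}.
$$
For a sequential or randomized procedure, the report is everything the procedure records.

For a single design, this is EV's audience regret.

Write $b=U\gamma$, where the columns of $U$ form a basis of $\operatorname{span}\mathcal C$. Give $\mathbb R^k$ the norm $\|a\|=\sup\{|a^\top\gamma|:U\gamma\in\mathcal C\}$, and write $|\cdot|$ for the Euclidean norm. A *linear estimator* is a linear function $Y$ of the report such that
$$
\mathbb EY=\tau+a(Y)^\top\gamma\qquad\text{for all }(\theta,\gamma).
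$$
Let $\sigma(Y)$ be its standard deviation and $s(Y)=\|a(Y)\|$ its sensitivity. We use one result from EV. Their Theorem 2, applied to the report of $P$, states that
$$
L_B(P)=\min_Y\{\sigma(Y)^2+B^2s(Y)^2\}, \tag{1}
$$
where the minimum is over linear estimators based on that report.

We call $\mathcal D$ an *extrapolation menu* if no single design yields a linear estimator with zero sensitivity. This is EV's main case, and our lower bounds for portfolios hold within it.

## 3 The threshold for bounded regret

**Theorem 1.** *Let Assumption 1 hold, with a scalar target.*

*(i) Some portfolio of at most $k+1$ designs has regret at most $9$.*

*(ii) Let $p_o=k$, let $\mathcal C$ be any bias set spanning $\mathbb R^k$, and let $R<\infty$. There is an extrapolation menu with separate samples on which every procedure that runs at most $k$ designs has regret above $R$. The procedure may randomize, repeat a design on a fresh sample, and base each choice on $S^{\rm obs}$ and earlier outcomes.*

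*Proof.* See Appendices A.2 and A.6.

Part (ii) limits any improvement of EV's procedure. With one suspect estimate and two candidate experiments, the optimal audience regret can already be arbitrarily large. With $k$ suspect estimates, the budget for $k$ designs gives no guarantee either.

Part (i) uses the fact that readers disagree only about the scalar $B$. Their preferred estimators can therefore be ordered by variance. The proof moves along this order and adds a design only when some reader is badly served. Variances then rise geometrically and sensitivities fall geometrically, so approximation errors do not accumulate with $k$.

## 4 The threshold for matching the oracle

We now ask for regret at most one, so that no reader would rather have the oracle's design.

### 4.1 Upper bounds

**Theorem 2.** *Let Assumption 1 hold, and let $\mathcal C=\{U\gamma:|\gamma|\le1\}$ be a $k$-dimensional ellipsoid. Let the target be $\Omega\theta$ for any nonzero matrix $\Omega$, with loss equal to the sum of squared errors. Then some portfolio of at most $2k+1$ designs satisfies $L_B(P)\le L_B^\star$ for every $B\ge0$.*

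*Proof.* See Appendix A.3.

The theorem allows arbitrary correlation and any number of trusted observational estimates. The number $2k+1$ counts the parameters of a risk curve. Every such curve has the form
$$
B\mapsto c_0+\sum_{l=1}^k\frac{c_l}{d_l^2+B^{-2}}, \tag{2}
$$
so it can meet at most $2k+1$ generic risk targets exactly. A fixed-point argument shows that it suffices to run the oracle's designs for one such set of nearly binding targets.

For other shapes, including EV's boxes, the determinant argument applies when samples are separate.

**Proposition 1.** *Let Assumption 1 hold, with a scalar target and separate samples. For $p_o<N\le2p_o+1$, some portfolio of at most $N$ designs has regret at most $(p_o+1)/(N-p_o)$.*

*Proof.* See Appendix A.4.

### 4.2 Lower bound

**Theorem 3.** *There is an absolute constant $c\in(0,1)$ with the following property. Let $p_o=k$, let $\mathcal C$ be any bias set spanning $\mathbb R^k$, and let $m\ge1$ be an integer. There is an extrapolation menu with separate samples and a scalar target on which every portfolio with fewer than*
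$$
2k+1-\lfloor k/m\rfloor
$$
*designs has regret at least $1+c^m$.*

*Proof.* See Appendix A.7.

Taking $m=k+1$ gives the exact threshold.

**Corollary 1.** *The least number of designs that guarantees regret at most one is $2k+1$ in each of two settings:*

- *ellipsoidal bias sets, with arbitrary covariance and any number of targets;*
- *any given bias set with $p_o=k$, with separate samples and a scalar target.*

The gap above one that we prove at $2k$ designs is exponentially small in $k$. The leading factor of two does not rest on such small gaps. For each $\epsilon>0$, taking $m>1/\epsilon$ shows that $(2-\epsilon)k$ designs leave a gap that does not shrink with $k$.

## 5 Extension to divisible budgets

Theorem 1(ii) arises because the researcher cannot run a little of every design. Suppose instead that she and the oracle choose sample sizes $n$ from the same compact convex set $\mathcal N\subset\mathbb R_+^{p_e}$. The arms and $S^{\rm obs}$ are mutually independent. Arm $j$ has variance proportional to $1/n_j$ and is absent if $n_j=0$. Every allocation satisfies the rank condition in Assumption 1. This includes EV's sample allocation problem when arms may be combined freely.

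**Theorem 4.** *In this setting, with a scalar target, some allocation has audience regret at most $k+1$. For $p_o=k$ and any bias set spanning $\mathbb R^k$, no smaller constant holds for all such problems.*

*Proof.* See Appendix A.8.

## 6 Implications for practice

- **Count the suspect directions.** Theorems 1, 2 and 4 depend on $k$, and not on the number of structural parameters or candidate experiments.
- **Report the attained regret.** When designs cannot be divided or combined, a regret-optimal design may still serve some readers very badly.
- **Consider a small portfolio.** For a scalar target and any grid of bias bounds, the rule in Appendix A.2 selects at most $k+1$ designs from the oracle's solutions, which EV's algorithm already computes.

These guarantees concern readers who choose their own weights. They do not apply to a researcher who must commit to one estimator. We do not claim that the constant 9 is best possible. We also do not determine the exact matching threshold outside the two settings of Corollary 1.

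## Appendix A. Proofs of main results

### A.1 Reduction to finitely many bias bounds

**Lemma 1.** *Fix $N$ and $R$. Suppose that for every $\epsilon>0$ and every finite list $B_1,\dots,B_M>0$, some portfolio of at most $N$ designs satisfies $L_{B_i}(P)\le(R+\epsilon)L^\star_{B_i}$ for all $i$. Then some portfolio of at most $N$ designs has regret at most $R$.*

*Proof.* By (1), $L_B(P)$ is positive, nondecreasing and upper semicontinuous in $B$. It is therefore continuous at zero, and the supremum defining regret may be taken over $B>0$.

If the conclusion fails, each of the finitely many portfolios of at most $N$ designs has ratio above $R$ at some $B>0$. List these values of $B$, and take $\epsilon$ smaller than every excess over $R$. This contradicts the hypothesis. ∎

### A.2 Proof of Theorem 1(i)

Fix $B_1,\dots,B_M$. Let $Y_i$ be a linear estimator, based on a single design, that attains $L^\star_{B_i}$ in (1). Say that a set of estimators *covers* $Y_i$ if some affine combination $Z$ of its members satisfies
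$$
\sigma(Z)\le3\sigma(Y_i),\qquad s(Z)\le3s(Y_i).
$$
An affine combination of linear estimators is a linear estimator. By (1) and Lemma 1, it suffices to cover every $Y_i$ using at most $k+1$ of them.

*Step 1 (selection).* Suppose that $Z_0,\dots,Z_{j-1}$ have been selected and do not cover every $Y_i$. For $j=0$, nothing is covered. Let $W_j$ be an uncovered $Y_i$ with least standard deviation, and write $\bar\sigma_j=\sigma(W_j)$ and $\bar s_j=s(W_j)$. Among all $Y_i$ with $\sigma(Y_i)\le3\bar\sigma_j$, select one with least sensitivity as $Z_j$. Then
$$
\sigma(Z_j)\le3\bar\sigma_j,\qquad s(Z_j)\le\bar s_j. \tag{3}
$$

*Step 2 (geometric separation).* Suppose $W_{j+1}$ exists. It was also uncovered at stage $j$, so $\bar\sigma_{j+1}\ge\bar\sigma_j$ and hence $\sigma(Z_j)\le3\bar\sigma_{j+1}$. Since $Z_j$ does not cover it, $s(Z_j)>3\bar s_{j+1}$. Thus $W_{j+1}$ has smaller sensitivity than $Z_j$ and cannot have been eligible when $Z_j$ was chosen. Therefore
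$$
\bar\sigma_{j+1}>3\bar\sigma_j,\qquad \bar s_{j+1}<\bar s_j/3. \tag{4}
$$

*Step 3 (the selection stops).* Suppose that it produces $Z_0,\dots,Z_{k+1}$. The $k+2$ vectors $(1,a(Z_j))\in\mathbb R^{k+1}$ are linearly dependent. So there is $c\ne0$ with
$$
\sum_jc_j=0,\qquad \sum_jc_j\,a(Z_j)=0 .
$$
Put $T_l=\sum_{j<l}c_j$, so that $T_0=T_{k+2}=0$. Choose $l$ to maximize $|T_l|$, and rescale $c$ so that $T_l=1$. Then $1\le l\le k+1$, and $|c_j|=|T_{j+1}-T_j|\le2$ for every $j$.

The estimator $Z=\sum_{j<l}c_jZ_j$ is an affine combination of $Z_0,\dots,Z_{l-1}$. By the triangle inequality, (3) and (4),
$$
\sigma(Z)\le6\sum_{j<l}\bar\sigma_j\le3\bar\sigma_l,
\qquad
s(Z)=\Big\|\sum_{j\ge l}c_j\,a(Z_j)\Big\|\le2\sum_{j\ge l}\bar s_j\le3\bar s_l .
$$
So $Z_0,\dots,Z_{l-1}$ cover $W_l$, contrary to its choice. ∎

### A.3 Proof of Theorem 2

*Step 1 (risk curves).* Write the report of $P$ as $\Lambda\theta+G\gamma$ plus noise with covariance $\Sigma$. Its information matrix for $(\theta,\gamma)$ is
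$$
J_P=(\Lambda,G)^\top\Sigma^{-1}(\Lambda,G).
$$
Set $J_\varnothing=0$. Adding estimates increases information, so $J_P\preceq J_{P'}$ whenever $P\subseteq P'$.

Index blocks by $0$ for $\theta$ and $1$ for $\gamma$. For $B>0$ and $J\succeq0$ with $J_{00}\succ0$, define
$$
F_B(J)=\operatorname{tr}\Big(\Omega\,\big[\{J+\operatorname{diag}(0,B^{-2}I_k)\}^{-1}\big]_{00}\,\Omega^\top\Big).
$$
The matrix being inverted is positive definite. Hence $F_B$ is continuous, convex and nonincreasing in $J$.

The norm $\|\cdot\|$ is now Euclidean. For a scalar target, (1) therefore equals
$$
\omega^\top\{\Lambda^\top(\Sigma+B^2GG^\top)^{-1}\Lambda\}^{-1}\omega .
$$
This is also the limiting Bayes risk under the independent priors $\gamma\sim N(0,B^2I)$ and $\theta\sim N(0,T^2I)$ as $T\to\infty$. These priors lie in $\Pi_B$ and do not depend on $\omega$. So worst-case risks add across the rows of $\Omega$, and Lemma 1 remains valid. The Woodbury identity gives $L_B(P)=F_B(J_P)$.

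Let $Q=J_{11}-J_{10}J_{00}^{-1}J_{01}$, a positive semidefinite $k\times k$ matrix. By block inversion, the bracketed block in $F_B$ equals
$$
J_{00}^{-1}+J_{00}^{-1}J_{01}(Q+B^{-2}I_k)^{-1}J_{10}J_{00}^{-1}.
$$
Diagonalizing $Q$ shows that $B\mapsto F_B(J)$ has the form (2). The formula also shows that $F_B(J)\to\infty$ as $J\to0$.

*Step 2 (generic risk targets).* Fix $B_1,\dots,B_M>0$ and $\epsilon>0$. Write $F_i=F_{B_i}$, and let $\mathcal E_i$ be an oracle design at $B_i$.

For any $2k+2$ indices, evaluating (2) at the corresponding $B_i$ defines a smooth map from $\mathbb R^{2k+1}$ to $\mathbb R^{2k+2}$. Its image has Lebesgue measure zero. There are finitely many such index sets. We can therefore choose
$$
t_i\in\big(L^\star_{B_i},\,(1+\epsilon)L^\star_{B_i}\big),\qquad i=1,\dots,M,
$$
so that no $J$ satisfies $F_i(J)=t_i$ for more than $2k+1$ indices.

*Step 3 (a continuous map).* Let $\mathcal J$ be the convex hull of $\{J_P:P\subseteq\mathcal D\}$, including $J_\varnothing$. By Assumption 1, every nonzero member of $\mathcal J$ has $J_{00}\succ0$. By Step 1, the set
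$$
\mathcal K=\{J\in\mathcal J\setminus\{0\}:F_i(J)\le t_i\text{ for all }i\}
$$
is compact and convex. It contains $J_{\mathcal D}$.

On $\mathcal K$, define the slacks $e_i(J)=t_i-F_i(J)$ and the sets
$$
P_u(J)=\{\mathcal E_i:e_i(J)\le u\}.
$$
There is $\bar u>0$ such that $|P_{\bar u}(J)|\le2k+1$ throughout $\mathcal K$. Otherwise, compactness would give a point with $2k+2$ zero slacks, contrary to Step 2. Define
$$
\Phi(J)=\frac1{\bar u}\int_0^{\bar u}J_{P_u(J)}\,du\ \in\mathcal J .
$$
The sets $P_u(J)$ and $P_u(J')$ differ only for $u$ in a set of measure at most $\sum_i|e_i(J)-e_i(J')|$. So $\Phi$ is continuous.

*Step 4 (a fixed point).* By Brouwer's theorem, some $J\in\mathcal K$ is the Euclidean projection of $\Phi(J)$ onto $\mathcal K$. Thus
$$
\langle\Phi(J)-J,\;J'-J\rangle\le0\qquad\text{for all }J'\in\mathcal K. \tag{5}
$$
Consider $J'=J+\delta(\Phi(J)-J)$ for small $\delta>0$. It is a nonzero member of $\mathcal J$.

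If $e_i(J)>0$, then $F_i(J')\le t_i$ by continuity. If $e_i(J)=0$, then $\mathcal E_i\in P_u(J)$ for every $u\ge0$, so $\Phi(J)\succeq J_{\{\mathcal E_i\}}$. Hence $F_i(\Phi(J))\le L^\star_{B_i}<t_i$, and $F_i(J')\le t_i$ by convexity. So $J'\in\mathcal K$, and (5) gives $\Phi(J)=J$.

Take $P=P_{\bar u}(J)$, which has at most $2k+1$ members. It contains $P_u(J)$ for every $u\le\bar u$, so $J_P\succeq\Phi(J)=J$. In particular $P$ is nonempty, and
$$
L_{B_i}(P)\le F_i(J)\le(1+\epsilon)L^\star_{B_i}\qquad\text{for all }i.
$$
Lemma 1 completes the proof. ∎

### A.4 Proof of Proposition 1

Put $\psi=(\tau,\Lambda_o\theta)\in\mathbb R^{p_o+1}$ and $R=(p_o+1)/(N-p_o)\ge1$. For each design, consider the linear functions of its experimental estimates whose means are linear in $\psi$. Choose a basis $Z_l$ of this space that is uncorrelated with unit variances. Write $\mathbb EZ_l=v_l^\top\psi$ and $M_{\mathcal E}=\sum_lv_lv_l^\top$, and set $M_P=\sum_{\mathcal E\in P}M_{\mathcal E}$.

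*Step 1 (selection).* For $\epsilon>0$, let $P\subseteq\mathcal D$ maximize $(1+R)^{-|P|}\det(\epsilon I+M_P)$. Put $M=\epsilon I+M_P$. For $\mathcal E\notin P$, optimality gives $\det(I+M^{-1}M_{\mathcal E})\le1+R$, so $M_{\mathcal E}\preceq RM$. This last inequality is immediate for $\mathcal E\in P$.

For $\mathcal E\in P$, the eigenvalues of $M^{-1}M_{\mathcal E}$ lie in $[0,1]$, and optimality gives
$$
1-\operatorname{tr}(M^{-1}M_{\mathcal E})\le\det(I-M^{-1}M_{\mathcal E})\le\frac1{1+R}.
$$
These traces sum to less than $p_o+1$. Hence $|P|<(p_o+1)(1+R)/R=N+1$.

One set $P$ recurs along a sequence $\epsilon\to0$. It satisfies $M_{\mathcal E}\preceq RM_P$ for all $\mathcal E$. If it is empty, add any design.

*Step 2 (replacement).* An oracle estimator has the form $q^\top S^{\rm obs}+Z$. Here $\mathbb EZ=\tau-q^\top\Lambda_o\theta$, so $Z=\sum_lx_lZ_l$ in the basis of its design $\mathcal E$. With $v=\sum_lx_lv_l$, we have
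$$
vv^\top\preceq|x|^2M_{\mathcal E}\preceq R|x|^2M_P .
$$
So $v$ is a combination of the vectors $v_l$ of the designs in $P$, with squared coefficient norm at most $R|x|^2$. By independence, the same combination of their statistics has variance at most $R\operatorname{Var}Z$. It has the same mean as $Z$. Substituting it for $Z$ preserves sensitivity and multiplies total variance by at most $R$. Now apply (1). ∎

### A.5 The menu used in the lower bounds

Let $p_o=k$ and $U=I$. By Auerbach's lemma, there are vectors $u_0,\dots,u_{k-1}$ and $f_0,\dots,f_{k-1}$ such that
$$
\|u_j\|=1,\qquad u_j^\top f_l=\mathbf 1\{j=l\},\qquad |a^\top f_l|\le\|a\|\ \text{ for all }a .
$$
Put $u_k=u_0$. Given an integer $m\ge1$ and a number $\rho\ge2$, set
$$
\eta=\rho^{-2m},\qquad r_i=\rho^{\,1+((i-1)\bmod m)},\qquad \sigma_0=1,\qquad \sigma_i=r_i\sigma_{i-1},\qquad a_i=\eta^iu_i .
$$
Then $\rho\le r_i\le\rho^m$, and $r_{i+1}=\rho r_i$ unless $m$ divides $i$.

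The menu contains experiments $0,\dots,k$. For each $i\in\{1,\dots,k\}$ not divisible by $m$, it also contains an experiment $i-\frac12$, with
$$
\sigma_{i-1/2}=\sigma_i/2,\qquad a_{i-1/2}=(a_{i-1}+a_i)/2 .
$$
Each design is one experiment, so there are $2k+1-\lfloor k/m\rfloor$ designs.

The parameter is $\theta=(\tau,\vartheta)\in\mathbb R^{1+k}$. The estimates are independent, with
$$
S^{\rm obs}\sim N(\vartheta+b,\nu I),\qquad X_j\sim N(\tau-a_j^\top\vartheta,\sigma_j^2).
$$
Here $\nu>0$ is small enough that $\nu|a|^2\le\eta\|a\|^2$ for all $a$.

The linear estimators are the affine combinations of the statistics $X_j+a_j^\top S^{\rm obs}$. Every $a_j$ is nonzero, so this is an extrapolation menu. Suppose experiment $j$ is run at scale $n_j\in[0,1]$, with variance $\sigma_j^2/n_j$. Portfolios correspond to $n_j\in\{0,1\}$. Writing $a(x)=\sum_jx_ja_j$, equation (1) becomes
$$
L_B(n)=\min_{\sum x_j=1}\Big\{\sum_j\frac{x_j^2\sigma_j^2}{n_j}+\nu|a(x)|^2+B^2\|a(x)\|^2\Big\}, \tag{6}
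$$
where $x_j=0$ if $n_j=0$. We set $n_j=0$ for experiments that are not in the menu.

**Lemma 2.** *Let $i\in\{0,\dots,k\}$, $h\ge1$ and $B=h\sigma_i\eta^{1-i}$. Let $|\zeta|\le\frac12$, with $\zeta=0$ if $i=0$. Then, with an absolute implied constant,*
$$
\frac{\sigma_i^2}{L_B(n)}\le2\zeta^2r_i^2+(1-\zeta)^2n_{i-1/2}+n_i+\frac{(1+\zeta)^2}{h^2}+O(r_{i+1}^{-2}). \tag{7}
$$
*Moreover,*
$$
L_B^\star\le\sigma_i^2(1+\eta+h^2\eta^2). \tag{8}
$$
*If $h=1$ and experiment $i-\frac12$ is in the menu, then $L^\star_B\le\sigma_i^2(\frac12+2\eta)$.*

*Proof.* Let $g=0$ if $i=0$. Otherwise let
$$
g=\sum_{l=0}^{i-2}\eta^{-l}f_l+(1+\zeta)\eta^{1-i}f_{i-1}.
$$
Since $\eta\le\frac14$,
$$
|a^\top g|\le(1+\zeta+2\eta)\,\eta^{1-i}\|a\|\qquad\text{for all }a. \tag{9}
$$
Put $w_j=1-a_j^\top g$. For integer $j$,
$$
w_j=0\quad(j\le i-2),\qquad w_{i-1}=-\zeta,\qquad |w_j-1|\le2\eta\quad(j\ge i). \tag{10}
$$
For half-integer $j$, $w_j$ is the average of its two integer neighbors.

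Every feasible $x$ in (6) satisfies $1=\sum_jx_jw_j+a(x)^\top g$. By (9) and the Cauchy–Schwarz inequality,
$$
\frac{\sigma_i^2}{L_B(n)}\le\sum_jn_jw_j^2\frac{\sigma_i^2}{\sigma_j^2}+\frac{(1+\zeta+2\eta)^2}{h^2}.
$$
By (10), the terms in the sum are bounded as follows.

- Terms with $j\le i-2$ vanish.
- The terms $j=i-\frac32$ and $j=i-1$ are each at most $\zeta^2r_i^2$.
- The terms $j=i-\frac12$ and $j=i$ sum to $(1-\zeta)^2n_{i-1/2}+n_i+O(\eta)$.
- Terms with $j>i$ are bounded by a geometric series with sum $O(r_{i+1}^{-2})$.

Since $\eta\le r_{i+1}^{-2}$, this proves (7).

Experiment $j$ alone has risk at most $\sigma_j^2+\eta+B^2\|a_j\|^2$. Taking $j=i$ gives (8), since $\sigma_i\ge1$. Taking $j=i-\frac12$ and $h=1$ gives at most $\sigma_i^2\{\frac14+\eta+\frac14(1+\eta)^2\}$, which proves the last claim. ∎

### A.6 Proof of Theorem 1(ii)

Use the menu with $m=1$. It has $k+1$ experiments, with $\sigma_j=\rho^j$ and $\eta=\rho^{-2}$. Limits are taken as $\rho\to\infty$ with $k$ fixed, and are uniform over procedures.

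*Step 1 (a neglected experiment).* Fix a procedure with at most $k$ runs. Under $(\theta,b)=0$, some experiment $i$ is never run with probability at least $1/(k+1)$. Call this event $A$.

*Step 2 (a reader who needs it).* Take $g$ from the proof of Lemma 2 with $\zeta=0$, and put $H=\sqrt\rho\,\sigma_i$. Consider the prior with equal mass on the two points
$$
(\tau,\vartheta,b)=\pm H(1,g,-g).
$$
By (9), it belongs to $\Pi_B$ for $B=2H\eta^{1-i}$. By (8) with $h=2\sqrt\rho$, we have $L_B^\star\le(1+o(1))\sigma_i^2$.

*Step 3 (the other data reveal little).* Draw in advance the procedure's random seed and $k$ outcomes of each experiment. Let $W$ consist of the seed, $S^{\rm obs}$, and the outcomes of all experiments other than $i$. The event $A$, and the report on that event, are functions of $W$.

At both support points, $S^{\rm obs}$ has mean zero and $X_j$ has mean $\pm Hw_j$. By (10), this mean is zero for $j<i$, and at most $2\rho^{-1/2}\sigma_j$ in absolute value for $j>i$. So the two laws $\mathbb P_\pm$ of $W$ are within $o(1)$ in total variation of its law under $(\theta,b)=0$.

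For every real $\delta$, we have $\frac12(\delta-H)^2+\frac12(\delta+H)^2\ge H^2$. The Bayes risk is therefore at least
$$
H^2\int_A\min(d\mathbb P_+,d\mathbb P_-)\ge\rho\,\sigma_i^2\Big(\frac1{k+1}-o(1)\Big).
$$
Dividing by $L_B^\star$ gives regret above $R$ for large $\rho$. ∎

### A.7 Proof of Theorem 3

A portfolio with fewer than $2k+1-\lfloor k/m\rfloor$ designs omits an experiment from the menu of Appendix A.5. We apply Lemma 2 in three cases. All implied constants are absolute.

*Case 1 (an integer $i$ divisible by $m$ is omitted).* Then $n_i=n_{i-1/2}=0$. Taking $\zeta=0$ and $h=\eta^{-1/2}$ gives $L^\star_B/L_B(P)=O(\rho^{-2})$.

In the other two cases, $m$ does not divide $i$. Write $r=r_i$. Then $r_{i+1}=\rho r$, and both $\eta$ and $r^{-4}$ are at most $\rho^{-2}r^{-2}$.

*Case 2 (an integer $i$ not divisible by $m$ is omitted).* Take $\zeta=1/(2r^2)$ and $h=\eta^{-1/2}$. Then
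$$
\frac{L^\star_B}{L_B(P)}\le(1+2\eta)\Big\{\frac1{2r^2}+\Big(1-\frac1{2r^2}\Big)^2+O(\rho^{-2}r^{-2})\Big\}
=1-\frac1{2r^2}+O(\rho^{-2}r^{-2}).
$$

*Case 3 (experiment $i-\frac12$ is omitted).* Take $\zeta=-1/(2r^2)$ and $h=1$. Then
$$
\frac{L^\star_B}{L_B(P)}\le\Big(\frac12+2\eta\Big)\Big\{\frac1{2r^2}+1+\Big(1-\frac1{2r^2}\Big)^2+O(\rho^{-2}r^{-2})\Big\}
=1-\frac1{4r^2}+O(\rho^{-2}r^{-2}).
$$

Fix $\rho$ to be a sufficiently large absolute constant. Since $r\le\rho^m$, each of the three ratios is at most $1-\rho^{-2m}/8$. The regret is then at least $1+c^m$, with $c=1/(8\rho^2)$. ∎

### A.8 Proof of Theorem 4

*Step 1 (upper bound).* Let $I(n)$ be the information matrix for $\phi=(\theta,\gamma)$. It is affine in $n$. Define the $(k+1)\times(k+1)$ matrix $J(n)$ by
$$
z^\top J(n)z=\min\{\phi^\top I(n)\phi:(\omega^\top\theta,\gamma)=z\}.
$$
For each $z$, this is bounded, concave and upper semicontinuous on $\mathcal N$. Put $v=(1,a)$. By the Gauss–Markov theorem, allocation $n$ yields a linear estimator with $a(Y)=a$ and variance at most $\alpha$ if and only if $vv^\top\preceq\alpha J(n)$.

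For $\epsilon>0$, let $n_\epsilon$ maximize $\log\det(\epsilon I+J(n))$. A maximizer exists by compactness and upper semicontinuity. Write $J=J(n_\epsilon)$, and fix $n'\in\mathcal N$. Concavity gives
$$
J((1-t)n_\epsilon+tn')\succeq J+t(J(n')-J),\qquad 0\le t\le1 .
$$
So $\log\det\{\epsilon I+J+t(J(n')-J)\}$ is maximized at $t=0$. Differentiating there gives
$$
\operatorname{tr}\{(\epsilon I+J)^{-1}J(n')\}\le\operatorname{tr}\{(\epsilon I+J)^{-1}J\}\le k+1 .
$$
Hence $J(n')\preceq(k+1)(\epsilon I+J(n_\epsilon))$.

Let $n^\star$ be a limit point of $n_\epsilon$ as $\epsilon\to0$. By upper semicontinuity, $J(n')\preceq(k+1)J(n^\star)$ for all $n'\in\mathcal N$. Every oracle estimator thus has a counterpart under $n^\star$ with the same sensitivity and at most $k+1$ times the variance. By (1), the regret is at most $k+1$.

*Step 2 (lower bound).* Use the experiments of Appendix A.5 with $m=1$, and let $\mathcal N$ be the unit simplex. Every allocation has $n_i\le1/(k+1)$ for some $i$. The oracle can still run any one experiment at full scale, so (8) holds. Taking $\zeta=0$ and $h=\eta^{-1/2}$ in Lemma 2 gives
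$$
\frac{L_B^\star}{L_B(n)}\le\frac1{k+1}+O(\rho^{-2}).
$$
Letting $\rho\to\infty$ shows that no constant below $k+1$ is valid. ∎
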